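# Contract-Based Distributed Synthesis in Near-Linear Time for Parity Games with a Fixed Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of assume-guarantee contracts for components that interact in a turn-based game on a finite graph, each with its own parity objective. For two components and $n$ vertices, Anand, Nayak and Schmuck gave a sound and complete negotiation that takes $O(n^6)$ time. We give a deterministic negotiation with the same correctness and permissiveness guarantees that takes $O(m\log^2 d)$ time per player. Here $m$ is the number of edges, $d$ is the largest priority, and the contracts are returned as vertex labels. The method extends to $k$ players in time $O(mk^3\log^3 d)$ and uses $O(\min\{n,kd\})$ rounds. Each player broadcasts $O(n\log d)$ bits, which include its odd priorities. For two players, this communication is worst-case optimal among deterministic protocols. If the two-player contract templates must be listed edge by edge, our running time is $O(dm)$, which matches a lower bound on their size.

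## 1 Introduction

The logical layer of a cyber-physical system is often modelled as a *game on a graph* in which each component controls some of the moves. When the components have different tasks, it is desirable to design their controllers separately. An *assume-guarantee contract* makes this possible by stating what each component may expect from the others and what it owes them.

Anand, Nayak and Schmuck [1] asked for contracts that are *independently realizable and maximally cooperative* (iRmaC). Under such a contract, each player can meet its obligations alone, and no play satisfying all objectives is excluded. Their main result computes such contracts for two parity objectives in $O(n^6)$ time. The players compute *permissive templates* [2, 3], look for conflicts between them, strengthen their objectives and start again. Restarting is costly, because resolving one conflict can create the next.

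**Example 1.** A shuttle can wait at a depot or make a round trip to one of the stations $1,\dots,s$. One controller requires that, if an odd-numbered station is served infinitely often, then so is some higher even-numbered station. A second controller requires the same with odd and even exchanged. Exactly one of them objects to serving station $s$ infinitely often. Once $s$ is given up, the other objects to $s-1$, and so on. It takes $s$ objections to learn that the shuttle must eventually stay at the depot.

In general, each objection splits a strongly connected region, and the pieces determine who objects next. Our main contribution is to process all objections at a polylogarithmic total cost per edge, for any fixed number of players. Theorems 16 and 18 give the following comparison.

| | [1] | This paper |
|---|---|---|
| Time, two players, templates as labels | – | $O(m\log^2 d)$ |
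| Time, two players, templates as edge lists | $O(n^6)$ | $O(dm)$, worst-case optimal |
| Time, $k$ players, templates as labels | – | $O(mk^3\log^3 d)$ |
| Rounds | $O(n^2)$ | $O(\min\{n,kd\})$ |
| Bits sent per player | not analysed | $O(n\log d)$, worst-case optimal for $k=2$ |

These results relate to earlier work in three ways.

(i) *Contracts.* We use the framework of [1], and our live groups adapt the layered construction of [2]. The earlier negotiation of Majumdar et al. [4] uses safety contracts and is incomplete. Nayak and Schmuck [5] treat $k$ players under the stronger requirement of a secure equilibrium, with an incomplete exponential-time algorithm for parity objectives. Avni et al. [6] decouple several objectives in a different model, with a random scheduler and almost-sure guarantees.

(ii) *Graph algorithms.* Computing a contract involves finding the vertices from which all objectives can be met together. We do this by the classical refinement of strongly connected components (SCCs) due to Emerson and Lei [7]. For one parity objective, King, Kupferman and Vardi [8] achieve $O(m\log d)$ time by a divide and conquer in the style of Tarjan [9]. A conjunction of parity objectives is a Streett objective. The near-linear Streett algorithm of Chatterjee et al. [10] is randomized and uses a decremental SCC structure with expected total time $O(m\log^4 n)$ [11]. The deterministic structure of [12] takes $m^{1+o(1)}$ time. Our two-player bound is below both. We know of no earlier deterministic $m\cdot\mathrm{polylog}(n)$ bound for two parity objectives, even for centralized computation.

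(iii) *Technique.* The method of [8, 9] relies on a single deletion order known in advance. Here there is one order per player, and the orders are interleaved adaptively and differently in each SCC. We handle this by keeping the binary digits of the players' current thresholds in a self-adjusting list. The update rule is a form of move-to-front [13], and reordering insertions to simulate deletions is also a known idea [14]. The new ingredient is the use of this rule on digits, with the counting argument of Lemma 14.

In our fast implementation, each player first publishes its odd priorities. The assumptions exchanged in [1] also list odd priority classes, as the conditions of their live groups. We make no formal privacy claim. Indeed, on some games every iRmaC solution reveals one player's objective completely (Section 6).

**Outline.** Sections 2 and 3 fix notation and state the problem. Section 4 builds contracts from certain strongly connected sets, and Section 5 shows how to negotiate these sets quickly. Section 6 proves the lower bounds.

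## 2 Preliminaries

**Notation.** We write $[a;b]$ for the integers from $a$ to $b$. Vectors are compared coordinatewise. Running times refer to a RAM with logarithmic word size.

**Game Graphs.** There are $k\ge2$ players, numbered $0,\dots,k-1$. A *game graph* is a finite directed graph $G=(V,E)$ in which every vertex has a successor, with $V$ partitioned into possibly empty sets $V_0,\dots,V_{k-1}$. Let $n=|V|$ and $m=|E|\ge n$. The set $E_i$ consists of the edges with source in $V_i$, and $\mathit{src}(H)$ is the set of sources of $H\subseteq E$. A set $X\subseteq V$ is *cyclic* if the induced graph $G[X]$ is strongly connected and has an edge.

**Winning Conditions.** A *play* $\rho$ is an infinite path, and $\mathrm{Inf}(\rho)$ is the set of vertices it visits infinitely often. The sets $\mathrm{Inf}(\rho)$ are exactly the cyclic sets. Specifications are LTL formulas over sets of vertices and edges, and $\mathcal L(\varphi)$ is the set of plays satisfying $\varphi$.

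Player $i$ has a priority function $P_i:V\to[0;d]$. Its *parity objective* $\Phi_i$ holds on $\rho$ if $\max P_i(\mathrm{Inf}(\rho))$ is even. After the usual removal of unused priorities, we assume $2\le d\le n$. We put $\Phi=\bigwedge_i\Phi_i$.

**Strategies and Winning.** A strategy of Player $i$ chooses a successor for each finite path ending in $V_i$. It *wins* $\varphi$ from $v$ if all plays from $v$ that comply with it satisfy $\varphi$. It *follows* $\varphi$ if it wins $\varphi$ from every vertex. The set $\langle\!\langle i\rangle\!\rangle\varphi$ contains the vertices from which Player $i$ can win $\varphi$. The *cooperative winning region* $\mathrm{Coop}(\varphi)$ contains the vertices from which some play satisfies $\varphi$.

## 3 Contract-Based Synthesis for $k$ Players

This section extends the notions of [1] to any number of players.

### 3.1 iRmaC-Specifications

**Definition 2.** Specifications $(\Phi_i^\bullet)_i$ are *iRmaC* if
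$$\mathcal L\Big(\bigwedge_i\Phi_i^\bullet\Big)=\mathcal L(\Phi)\qquad\text{and}\qquad\bigcap_i\langle\!\langle i\rangle\!\rangle\Phi_i^\bullet=\mathrm{Coop}(\Phi).$$

### 3.2 Templates and Their Shares

A *template* $\Lambda$ consists of a set $S$ of *unsafe* edges, a set $D$ of *co-live* edges, and a collection of *conditional live groups* $(R,\mathcal H)$. Here $R\subseteq V$, and $\mathcal H$ is a family of edge sets called *groups*. The template stands for the formula
$$\Box\neg S\ \wedge\ \Diamond\Box\neg D\ \wedge\bigwedge_{(R,\mathcal H)}\ \bigwedge_{H\in\mathcal H}\big((\Box\Diamond R\wedge\Box\Diamond\,\mathit{src}(H))\Rightarrow\Box\Diamond H\big).$$

In [1], each player's guarantee is a template over its own edges. This does not suffice for three players.

**Example 3.** Let $V_i=\{u_i\}$ for $i=0,1,2$, with edges $u_0u_1$, $u_1u_2$, $u_2u_1$, $u_1u_0$ and $u_2u_0$. Let $\Phi_0=\Box\Diamond u_0$, and let the other objectives be trivial. Consider the losing play $\rho=u_0(u_1u_2)^\omega$.

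The winning play $(u_0u_1u_2)^\omega$ visits every vertex infinitely often and uses the same single edge of $E_1$ as $\rho$. Hence every template over $E_1$ that admits all winning plays also admits $\rho$. The play $(u_0u_1u_2u_1)^\omega$ shows the same for $E_2$. Player 0 has no choices, so it cannot win under such guarantees.

We therefore let several players share a group. An edge taken by any one of them releases them all.

**Definition 4.** The *share* $\Lambda|_j$ of Player $j$ in $\Lambda$ is the formula
$$\Box\neg(S\cap E_j)\wedge\Diamond\Box\neg(D\cap E_j)\wedge\bigwedge_{(R,\mathcal H)}\ \bigwedge_{H\in\mathcal H}\big((\Box\Diamond R\wedge\Box\Diamond(\mathit{src}(H)\cap V_j))\Rightarrow\Box\Diamond H\big).$$

Note that $\Lambda\equiv\bigwedge_j\Lambda|_j$, and that $\Lambda|_j$ is trivially true if $\Lambda$ mentions no edge of $E_j$.

**Definition 5.** A *contracted strategy-mask* (CSM) of Player $i$ consists of an *assumption template* $\Psi_i$ over $E\setminus E_i$ and a *strategy template* $\Pi_i$ over $E_i$. It is *adequately permissive* for $\varphi$ if it is

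1. *sufficient:* every play from $\mathrm{Coop}(\varphi)$ satisfying $\Psi_i\wedge\Pi_i$ satisfies $\varphi$;
2. *implementable:* Player $i$ can follow $\Pi_i$, and each Player $j\ne i$ can follow $\Psi_i|_j$;
3. *permissive:* $\mathcal L(\varphi)\subseteq\mathcal L(\Psi_i)$.

Given one CSM per player, the *guarantee* of Player $i$ is $\Gamma_i=\bigwedge_{j\ne i}\Psi_j|_i$. The CSMs are *compatible* if each Player $i$ can follow $\Pi_i\wedge\Gamma_i$.

For $k=2$ we have $\Gamma_i\equiv\Psi_{1-i}$ and recover the notions of [1]. Our sufficiency condition concerns all plays, so it implies the strategy-based condition used there. The next statement extends the reduction of [1, Section 4.3].

**Proposition 6.** Suppose that $\mathcal L(\bigwedge_i\Phi_i')=\mathcal L(\Phi)$, and that the $(\Psi_i,\Pi_i)$ are compatible CSMs, adequately permissive for the respective $\Phi_i'$. Then the specifications
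$$\Phi_i^\bullet:=\Gamma_i\wedge(\Psi_i\Rightarrow\Phi_i')\tag{1}$$
are iRmaC. Every strategy following $\Pi_i\wedge\Gamma_i$ wins $\Phi_i^\bullet$ from $\mathrm{Coop}(\Phi)$, and every profile of such strategies satisfies $\Phi$ from there.

*Proof.* Splitting the assumptions into shares gives $\bigwedge_i\Gamma_i\equiv\bigwedge_i\Psi_i$. Thus $\bigwedge_i\Phi_i^\bullet\equiv\bigwedge_i(\Psi_i\wedge\Phi_i')$, whose language is $\mathcal L(\Phi)$ by permissiveness.

Since $\mathrm{Coop}(\Phi)\subseteq\mathrm{Coop}(\Phi_i')$, sufficiency shows that a strategy following $\Pi_i\wedge\Gamma_i$ wins $\Phi_i^\bullet$ from $\mathrm{Coop}(\Phi)$. Such a strategy exists by compatibility.

Finally, if every player uses a strategy winning its $\Phi_i^\bullet$ from $v$, the resulting play satisfies all $\Phi_i^\bullet$ and hence $\Phi$. In particular, $v\in\mathrm{Coop}(\Phi)$. ∎

### 3.3 Problem Statement

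**Problem 7.** All players know $G$, $k$ and $d$, but only Player $i$ knows $P_i$. Using broadcast messages, compute objectives $\Phi_i'$ that imply $\Phi_i$, and CSMs $(\Psi_i,\Pi_i)$, satisfying the hypotheses of Proposition 6. At the end, Player $i$ must hold $\Phi_i'$, $\Pi_i$ and all assumption templates.

For $k=2$, this is the output of the negotiation in [1].

## 4 Contracts from Good Components

We first identify the sets in which a jointly winning play can settle. Templates built on these sets never conflict, so they need to be computed only once.

### 4.1 Good Components

A cyclic set $X$ is *good* if $\max P_i(X)$ is even for every $i$. Thus $\rho$ satisfies $\Phi$ exactly when $\mathrm{Inf}(\rho)$ is good. Let $K$ be the union of all good sets, and call the SCCs of $G[K]$ the *good components*. Each is a cyclic union of good sets and is therefore good. So the good components are exactly the maximal good sets.

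Let $W$ be the set of vertices that can reach $K$, and put
$$\Phi_i':=\Phi_i\wedge\Diamond\Box K.$$
Then $\mathcal L(\bigwedge_i\Phi_i')=\mathcal L(\Phi)$ and $\mathrm{Coop}(\Phi_i')=\mathrm{Coop}(\Phi)=W$.

Let $\gamma(v)$ be the distance from $v$ to $K$. Define $S=E\cap(W\times(V\setminus W))$. Let $D$ consist of the edges that leave a good component and the edges $(u,v)$ with $u\in W\setminus K$ and $\gamma(v)\ge\gamma(u)$.

**Lemma 8.** Every vertex has an outgoing edge outside $S\cup D$, and no edge inside a good component lies in $S\cup D$. A play satisfies $\Diamond\Box K$ if and only if it starts in $W$ and satisfies $\Box\neg S\wedge\Diamond\Box\neg D$. Such a play eventually stays in one good component.

*Proof.* An edge lies outside $S\cup D$ if it starts outside $W$, decreases $\gamma$, or stays inside a good component. Every vertex has such an edge.

If $\rho$ satisfies $\Diamond\Box K$, all its vertices lie in $W$, and the cyclic set $\mathrm{Inf}(\rho)$ lies in one good component. So $\rho$ avoids $S$ and eventually avoids $D$. Conversely, a play from $W$ that avoids $S$ stays in $W$. After its last edge in $D$, it decreases $\gamma$ until it reaches a good component, which it never leaves. ∎

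### 4.2 Constructing the Templates

Fix a player $i$ and a good component $C$. An *own path* is a path in $G[C]$, possibly of length zero, whose edges all lie in $E_i$. For $v\in C$, let $\alpha_i(v)$ be the largest even priority $P_i(u)$ of a vertex $u$ reachable from $v$ by an own path. Put $\alpha_i(v)=-1$ if there is none.

For each odd $\ell<\max P_i(C)$, define
$$R=\{v\in C:P_i(v)=\ell\},\qquad Z=\{v\in C:\alpha_i(v)>\ell\}.$$
We suppress the indices $i,C,\ell$. The set $Z$ contains the vertices of highest priority in $C$. Choose any nonempty *target* $T\subseteq Z$; Section 4.3 uses two different choices. Let $\delta(v)$ be the least number of edges outside $E_i$ on a path in $G[C]$ from $v$ to $T$. Every edge $(u,v)\in E_i$ inside $C$ satisfies
$$\alpha_i(u)\ge\alpha_i(v)\quad\text{and}\quad\delta(u)\le\delta(v).\tag{2}$$
In particular, $\delta(v)=0$ implies $v\in Z$.

**Groups for the other players.** For $t\ge0$, let
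$$U_t=Z\cup\{v\in C:\delta(v)\le t\},\qquad H_t=E\cap\big((C\setminus U_t)\times U_t\big).$$
By (2), $H_t$ contains no edge of $E_i$.

**Groups for Player $i$.** If $\alpha_i(v)\ge0$, let $\mu(v)$ be the length of a shortest own path from $v$ to a vertex of priority $\alpha_i(v)$. If $\delta(v)>0$, let $\nu(v)$ be the length of a shortest own path from $v$ to a vertex $w\notin V_i$ with $\delta(w)=\delta(v)$. Such a $w$ exists: take the first vertex outside $V_i$ on a path attaining $\delta(v)$. Define
$$\begin{aligned}
A_v&=\{(v,u)\in E:u\in C,\ \alpha_i(u)=\alpha_i(v),\ \mu(u)<\mu(v)\}&&\text{for }v\in Z\text{ with }\mu(v)>0,\\
B_v&=\{(v,u)\in E:u\in C,\ \delta(u)=\delta(v),\ \nu(u)<\nu(v)\}&&\text{for }v\in C\setminus Z\text{ with }\nu(v)>0.
\end{aligned}$$
By (2), $\alpha_i$ is constant along the paths defining $\mu$, and $\delta$ is constant along those defining $\nu$. So $A_v$ and $B_v$ are nonempty subsets of $E_i$.

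**The CSM.** Both templates have one conditional live group for each $C$ and $\ell$.

- $\Psi_i$ has unsafe edges $S\setminus E_i$ and co-live edges $D\setminus E_i$. Under the condition $R$, its groups are the nonempty sets $H_t$.
- $\Pi_i$ has unsafe edges $S\cap E_i$ and co-live edges $D\cap E_i$. Under the condition $R$, its groups are the sets $A_v$ and $B_v$.

**Theorem 9.** For every choice of targets, these CSMs are compatible, and $(\Psi_i,\Pi_i)$ is adequately permissive for $\Phi_i'$.

*Proof.* **Compatibility and implementability.** At each of its vertices, let Player $i$ cycle through the outgoing edges outside $S\cup D$. Such edges exist by Lemma 8, and they include every group edge leaving that vertex. Hence, if a vertex of $V_i$ is visited infinitely often, each group edge leaving it is taken infinitely often. The strategy therefore follows $\Pi_i$ and all shares $\Psi_j|_i$.

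**Permissiveness.** Let $\rho$ satisfy $\Phi_i'$. By Lemma 8, it respects the unsafe and co-live edges. Suppose that it visits the set $R$ of some $C,\ell$ infinitely often. Then it eventually stays in $C$ and sees an even priority above $\ell$ infinitely often. So it visits $Z\subseteq U_t$ infinitely often. If it also visits $\mathit{src}(H_t)\subseteq C\setminus U_t$ infinitely often, it must enter $U_t$ through $H_t$ infinitely often.

**Sufficiency.** Let $\rho$ start in $W$ and satisfy $\Psi_i\wedge\Pi_i$. By Lemma 8, $I=\mathrm{Inf}(\rho)$ lies in a good component $C$. Suppose that $\ell=\max P_i(I)$ is odd. Then $\ell<\max P_i(C)$, and $I$ meets the corresponding set $R$. Thus each group for $C,\ell$ that has a source in $I$ contains an edge ending in $I$.

Suppose first that $I$ meets $Z$, and choose $v\in I\cap Z$ minimizing $\mu$. If $\mu(v)>0$, the group $A_v$ contradicts minimality. If $\mu(v)=0$, then $P_i(v)=\alpha_i(v)>\ell$, contradicting the definition of $\ell$.

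So $I\cap Z=\emptyset$, and $\delta>0$ on $I$. Choose $v\in I$ minimizing $(\delta(v),\nu(v))$ lexicographically. If $\nu(v)>0$, the group $B_v$ contradicts minimality. Otherwise $v\notin V_i$, so $v$ has a successor in $C$ with $\delta$-value $t=\delta(v)-1$. Then $v\in\mathit{src}(H_t)$, so $I$ meets $U_t$. This is impossible, since $I$ avoids $Z$ and $\delta>t$ on $I$.

Hence $\max P_i(I)$ is even, and $\rho$ satisfies $\Phi_i'$. ∎

### 4.3 Computing the Templates

In *explicit form*, a template lists $S$, $D$ and its conditional live groups element by element. In *label form*, it stores a constant number of integers per vertex, from which membership in any of these sets can be tested in constant time.

Let $q_i(v)=P_i(v)$ if $P_i(v)$ is odd, and $q_i(v)=0$ otherwise.

**Proposition 10.** Given the good components, Player $i$ can compute $\alpha_i$ in $O(m)$ time. For suitable targets, it can compute its CSM in label form in $O(m)$ time, or in explicit form in $O(dm)$ time. Any other player can compute the same $\Psi_i$ from the good components, $q_i$ and $\alpha_i$ within the same bounds.

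*Proof.* A backward breadth-first search gives $\gamma$, $W$, $S$ and $D$.

To compute $\alpha_i$, bucket-sort the vertices of $K$ with even priority and process them in decreasing order. From each one that is still unlabelled, search backwards along edges of $E_i$ inside its component, visiting only unlabelled vertices, and label them with that priority. After each search, the labelled set is closed under such predecessors. So every vertex receives its largest reachable even priority, and each edge is scanned at most once.

Given a target in $C$, the function $\delta$ is a shortest-path distance with weights 0 and 1. The functions $\mu$ and $\nu$ are breadth-first distances along edges of $E_i$ that preserve $\alpha_i$ and $\delta$, respectively. All three take time linear in the size of $G[C]$.

For the label form, take $T=\{v\in C:\alpha_i(v)=\max\alpha_i(C)\}$ for every $\ell$. Then $\delta$ and $\nu$ do not depend on $\ell$. The component names and the labels $\gamma,q_i,\alpha_i,\delta,\mu,\nu$ determine all sets by constant-time comparisons.

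For the explicit form, take $T=Z$. Now $U_t=\{v\in C:\delta(v)\le t\}$, so an edge $(u,v)\in H_t$ has $\delta(u)=t+1$ and $\delta(v)=t$. For fixed $C,\ell$, all groups are therefore pairwise disjoint and can be listed in time linear in the size of $G[C]$. Summing over $C$ and $\ell$ gives $O(dm)$.

In both cases $\Psi_i$ depends on $P_i$ only through the good components, $q_i$ and $\alpha_i$, since $\max P_i(C)=\max\alpha_i(C)$. ∎

## 5 Negotiation for Good Components

It remains to find the good components. For a *threshold* $x\in[0;d]^k$, let $G_x$ be the graph on $V$ that keeps an edge $(u,v)\in E$ exactly when $q_j(u)\le x_j$ for all $j$. If $x\le y$, then $G_x$ is a subgraph of $G_y$.

**Algorithm 1 (FastNegotiate).**

1. Each Player $i$ broadcasts $q_i$.
2. The initial *candidates* are the cyclic SCCs of $G$, each with threshold $(d,\dots,d)$.
3. While there are candidates, perform the following round. For each candidate $C$, Player $i$ broadcasts $\max P_i(C)$ if it is odd (an *objection*), and $0$ otherwise. Then, for each candidate $C$ with threshold $x$:
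   - If nobody objects, *accept* $C$ and remove it from the candidates.
   - Otherwise *reject* $C$. Let $j$ be the first objecting player and $p$ its objection. Obtain $x'$ from $x$ by setting $x'_j=p-1$. Replace $C$ by its *children*, the SCCs of $G_{x'}[C]$ that contain an edge of $G_{x'}$, each with threshold $x'$.
4. Each Player $i$ computes $\alpha_i$ on the accepted sets and broadcasts it. The players construct the templates by Proposition 10.

All players maintain the candidates by the same deterministic procedure. They therefore agree on their order, and messages need not name them.

### 5.1 Resolving Objections

**Lemma 11.** Every candidate $C$ with threshold $x$ is cyclic and satisfies $G_x[C]=G[C]$. Every rejection strictly decreases one coordinate of the threshold. At most $n$ candidates are ever created, and Step 3 takes at most $\min\{n,k\lceil d/2\rceil+1\}$ rounds. The accepted sets are exactly the good components.

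*Proof.* By construction, $G_x[C]$ is strongly connected and has an edge. So every $v\in C$ has an outgoing edge in $G_x$, which means that $q_j(v)\le x_j$ for all $j$. This gives the first claim. It also shows that an objection satisfies $p\le x_j$, and that the rejection removes from $G[C]$ exactly the edges leaving vertices with $P_j(v)=p$.

Every candidate has a vertex that belongs to none of its children, and candidates unrelated by descent are disjoint. Hence there are at most $n$ candidates, and at most $n$ rounds. Along a line of descent, the objections of one player that are acted upon form a strictly decreasing sequence of odd numbers. So such a line contains at most $k\lceil d/2\rceil$ rejections.

A good subset of a rejected candidate contains no vertex with $P_j(v)=p$, as $p$ would be its highest priority for Player $j$. It therefore keeps all its edges and lies in a child. By induction, every good set lies in an accepted set. The accepted sets are good and pairwise disjoint, so they are the maximal good sets. ∎

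**Remark 12.** Step 1 serves only to speed up Step 3. Two players may instead list the vertices they object to, recompute SCCs in each round, and publish $q_i$ and $\alpha_i$ only on $K$, at the end. By Lemma 11, this takes $O(dm)$ time.

### 5.2 Choosing Checkpoints

To avoid recomputing SCCs from scratch, each candidate stores its SCCs at a chain of smaller thresholds. The SCCs at a threshold $c$ can stay contracted as long as the current threshold is at least $c$.

Let $w=\lceil\log_2(d+1)\rceil$ and $h=kw$. A *slot* is a pair $(j,b)\in[0;k-1]\times[0;w-1]$. It refers to the binary digit of weight $2^b$ in $x_j$. A *state* $(x,\sigma)$ consists of a threshold $x$ and a list $\sigma$ of all $h$ slots in which $(j,b)$ precedes $(j,b')$ whenever $b>b'$.

For $s\in[0;h]$, the *checkpoint* $c_s$ is obtained from $x$ by keeping the digits in the first $s$ slots and setting all others to zero. Thus
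$$0=c_0\le c_1\le\dots\le c_h=x,$$
and consecutive checkpoints differ in at most one coordinate.

A *step* strictly decreases one coordinate $x_j$. Let $b$ be the index of the most significant digit that changes. The step *touches* the slots $(j,b),(j,b-1),\dots,(j,0)$ and moves them, in this order, to the end of $\sigma$. Its *depth* $r$ is the number of slots that preceded $(j,b)$. The result is again a state. The first $r$ slots and their digits are unchanged, and hence so are $c_0,\dots,c_r$.

**Example 13.** Let $k=2$, $w=3$ and $x=(6,6)$, with list $(0,2),(1,2),(0,1),(1,1),(0,0),(1,0)$. Lowering $x_0$ to $4$ touches $(0,1)$ and $(0,0)$ and has depth 2. The new list is $(0,2),(1,2),(1,1),(1,0),(0,1),(0,0)$. The checkpoints $(0,0)$, $(4,0)$ and $(4,4)$ survive.

The next lemma shows that, however many steps occur, only few of the checkpoints we work on fail to dominate the final threshold.

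**Lemma 14.** Let the states $(x^0,\sigma^0),\dots,(x^N,\sigma^N)$ arise by successive steps of depths $r_1,\dots,r_N$. Write $c^t_s$ for the checkpoints of state $t$. The number of pairs $(t,s)$ with
$$1\le t\le N,\qquad r_t\le s<h,\qquad c^t_s\not\ge x^N\tag{3}$$
is at most $2h^3$. If $k=2$, it is at most $4h^2$.

*Proof.* Call a slot *quiet at $t$* if it is touched at most once in steps $t+1,\dots,N$.

**Claim.** If all slots quiet at $t$ are among the first $s$ slots of $\sigma^t$, then $c^t_s\ge x^N$.

Fix a coordinate $j$. If $x^t_j=x^N_j$, no slot of $j$ is touched after step $t$. All its slots are then quiet, so $(c^t_s)_j=x^N_j$.

Otherwise, let $b$ be the most significant digit in which $x^t_j$ and $x^N_j$ differ. It is 1 in the former and 0 in the latter. Since the coordinate never increases, after step $t$ the digits above $b$ never change and digit $b$ changes exactly once. So all slots $(j,b')$ with $b'\ge b$ are quiet at $t$. The checkpoint keeps these digits, and hence $(c^t_s)_j>x^N_j$. This proves the claim.

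**Charging.** Charge each pair satisfying (3) to the first slot after position $s$ in $\sigma^t$ that is quiet at $t$. This slot exists by the claim.

Fix a slot $\beta$. The times in $[1;N]$ at which it is quiet form an interval $[t_0;N]$. Within this interval, $\beta$ may be touched at step $t_0$ and at most once afterwards. So at most two of these steps touch $\beta$, and the others form at most two runs of consecutive steps.

During a run, the position of $\beta$ never increases. Suppose that a step $t$ of a run charges $\beta$. Then $\beta$ lies after position $r_t$ in $\sigma^t$, and therefore also in $\sigma^{t-1}$. The slot at position $r_t+1$ of $\sigma^{t-1}$ is touched, so it moves from before $\beta$ to behind $\beta$. Thus the position of $\beta$ strictly decreases. This happens at most $h-1$ times per run.

In total, at most $2+2(h-1)=2h$ steps charge $\beta$, each at most $h$ times. Summing over the $h$ slots gives $2h^3$.

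**Two players.** Let step $t$ decrease coordinate $j$ and charge $\beta$ without touching it. Every untouched slot of $j$ is among the first $r_t$ slots, and every touched slot lies behind $\beta$ in $\sigma^t$. Hence all slots of $\sigma^t$ from position $r_t+1$ up to and including $\beta$ belong to coordinate $1-j$.

Those before $\beta$ are more significant than $\beta$. Any step that touches one of them also touches $\beta$, so they too are quiet at $t$. Consequently $(t,s)$ can be charged to $\beta$ only if $\beta$ is at position $s+1$. The step therefore charges $\beta$ once.

Each slot thus receives at most $2h+2(h-1)\le4h$ charges, which gives $4h^2$ in total. ∎

### 5.3 Updating Candidates Efficiently

All initial candidates receive the same state, with threshold $(d,\dots,d)$ and any admissible list. A rejection performs a step, and the children inherit the new state.

**Proposition 15.** Each player can execute Steps 2 and 3 deterministically in $O(mh^3)$ time, and in $O(mh^2)$ time if $k=2$.

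*Proof.* **Stored data.** For a candidate $C$ and $s\in[0;h]$, call the SCCs of $G_{c_s}[C]$ its *$s$-blocks*. Each level refines the next, and the only $h$-block is $C$. For each $s$-block $X$, Player $i$ keeps a record with:

- the list of $(s-1)$-blocks in $X$, or of its vertices if $s=0$;
- the size of $X$, one of its vertices, and the private value $\max P_i(X)$;
- one *arc* for each edge $(u,v)\in E$ with $u\in X$ and $v\in C\setminus X$.

An arc stores its edge and a pointer to the record of the $s$-block containing $v$. It also stores a counter, the number of coordinates $j$ with $q_j(u)>(c_s)_j$. The edge belongs to $G_{c_s}$ exactly when the counter is zero.

A record may also contain *stale* arcs, whose edges leave $C$. Records are never reused and their vertex sets never change. So a stale arc never points to a block of $C$.

Let $F_s$ be the set of edges of $G[C]$ joining different $s$-blocks. Since $G[C]$ is strongly connected, there are at most $|F_s|+1$ blocks at level $s$.

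**Lifting.** Given the $s$-blocks without stale arcs, we build level $s+1$ as follows. Compute each arc's counter for $c_{s+1}$, which takes constant time because at most one coordinate changes. Find the SCCs of the graph whose nodes are the $s$-blocks and whose edges are the arcs with new counter zero. Every $s$-block is strongly connected in $G_{c_{s+1}}$, so these SCCs give exactly the $(s+1)$-blocks. Create their records, copying the arcs that still join different blocks, with new pointers and counters. Level $s$ is left unchanged. This takes $O(1+|F_s|)$ time.

**Initialization.** Build level 0 on all of $V$ in $O(km)$ time, and lift $h$ times at cost $O(m)$ each. The $h$-blocks are the SCCs of $G$, and arcs between them become stale. The cost is $O(mh)$.

**Rejections.** A player reads its objection to $C$ from the record of the $h$-block. If $C$ is rejected, compute the new state and the depth $r$ in $O(h)$ time. From here on, $c_s$ and $F_s$ refer to the new state and the rejected set $C$. Levels $0,\dots,r$ remain valid because their checkpoints are unchanged.

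Descend from the record of $C$ to its $r$-blocks, discarding the records above level $r$. Mark these $r$-blocks with a fresh time stamp, and delete each of their arcs that points to an unmarked record. This removes exactly their stale arcs. Then lift from level $r$ to level $h$.

The new $h$-blocks are the SCCs of $G_{x'}[C]$. Such a block is a child if it has several vertices, or if it is a single vertex $v$ with a self-loop and $q_j(v)<p$. As $c_s\le x'$, the $s$-blocks inside a child $C'$ are exactly the SCCs of $G_{c_s}[C']$. So the stored data is correct for each child, with the arcs leaving it now stale. The children share one copy of the new state.

Discarding a record, deleting a stale arc and listing an accepted set are paid for by the creation of the objects involved. Reading all objections takes $O(kn)$ time, and there are at most $n$ rejections. The total time is therefore
$$O\Big(mh+\sum_{\text{rejections}}\ \sum_{s=r}^{h-1}|F_s|\Big).\tag{4}$$

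**The contribution of one edge.** Fix an edge $e$ that contributes to (4). The rejected candidates containing both its ends form a chain $C_0\supset C_1\supset\dots\supset C_N$, in which $C_t$ is a child of $C_{t-1}$. Let $(x^t,\sigma^t)$ be the state of $C_t$. These states arise by successive steps, where step $t$ is the rejection of $C_{t-1}$.

The rejection of $C_N$ counts $e$ at most $h$ times. For $1\le t\le N$, the rejection of $C_{t-1}$ counts $e$ at level $s\in[r_t;h-1]$ only if its ends lie in different SCCs of $G_{c^t_s}[C_{t-1}]$.

If $c^t_s\ge x^N$, that graph contains $G_{x^N}[C_N]$. The latter is strongly connected by Lemma 11 and contains both ends of $e$. So $e$ is counted only for pairs $(t,s)$ satisfying (3).

By Lemma 14, $e$ contributes at most $h+2h^3$ to (4), and at most $h+4h^2$ if $k=2$. Summing over all edges proves the proposition. ∎

### 5.4 Properties of FastNegotiate

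We can now state the main result.

**Theorem 16.** Algorithm 1 deterministically solves Problem 7 for every $k$-player game with parity objectives. It has the following properties.

1. **Running time.** With templates in label form, each player spends $O(m\log^2d)$ time if $k=2$, and $O(mk^3\log^3d)$ time in general. Templates in explicit form take an additional $O(kdm)$ time, for a total of $O(dm)$ if $k=2$.
2. **Communication.** There are at most $\min\{n,k\lceil d/2\rceil+1\}+2$ rounds, and each player broadcasts $O(n\log d)$ bits.
3. **Soundness.** The specifications (1) are iRmaC.
4. **Decoupled strategies and completeness.** Each Player $i$ can extract a strategy following $\Pi_i\wedge\Gamma_i$ in $O(m)$ time. Any independently chosen strategies following these formulas together satisfy all objectives, from every vertex from which some strategy profile does.

*Proof.* By Lemma 11, Step 3 finds the good components. Theorem 9 and Proposition 10 show that Step 4 then solves Problem 7.

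Item 1 follows from Propositions 10 and 15, since $h=O(k\log d)$ and each player constructs $k+1$ templates.

For item 2, Steps 1 and 4 each take one round and $O(n\log d)$ bits per player. In Step 3, a player sends $O(\log d)$ bits for each of at most $n$ candidates, and Lemma 11 bounds the rounds.

Items 3 and 4 follow from Proposition 6. The strategy in the proof of Theorem 9 needs only the list of edges outside $S\cup D$. ∎

A single machine can simulate all players, which gives the following consequence.

**Corollary 17.** The vertices of a graph from which some path satisfies two given parity conditions can be computed deterministically in $O(m\log^2d)$ time. For any fixed number of parity conditions, $O(m\log^3d)$ time suffices.

## 6 Lower Bounds

We finally show that the two-player bounds on communication and on explicit output cannot be improved in the worst case.

Let $G_{a,b}$ have disjoint vertex sets $X$ and $Y$ of sizes $a$ and $b$, with all edges between $X$ and $Y$ in both directions. Thus $n=a+b$ and $m=2ab$. Player 1 owns every vertex, and $P_1=0$. Let $d$ be even. We consider functions $P_0$ that are zero on $X$ and map $Y$ onto $[1;d]$.

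The set $V$ is good, so $\mathrm{Coop}(\Phi)=V$. Player 0 has no moves, so in any iRmaC pair $\Phi_0^\bullet$ must hold on all plays. Therefore
$$\mathcal L(\Phi_1^\bullet)=\mathcal L(\Phi_0).\tag{5}$$
On these games, Player 1 necessarily learns the whole objective of Player 0.

**Theorem 18.** Let $d\ge2$ be even.

1. If $b\ge2d$, every deterministic protocol after which each player knows its own iRmaC-specification exchanges $\Omega(n\log d)$ bits on some game over $G_{1,b}$.
2. Suppose that $d$ divides $b$ and each priority in $[1;d]$ occurs on $b/d$ vertices of $Y$. In every solution of Problem 7 on $G_{a,b}$, the distinct groups of $\Psi_0$ have total size at least $dm/16$.

*Proof.* (1) Fix $d$ reference vertices in $Y$ with priorities $1,\dots,d$. The other vertices of $Y$ admit $d^{\,b-d}$ priority assignments. We show that these define pairwise different languages.

Suppose that two assignments give a vertex $y$ the priorities $p<p'$. If $p$ and $p'$ have different parity, the play alternating between $X$ and $y$ distinguishes them. Otherwise $p<p+1<p'$. Take a play whose recurring vertices in $Y$ are $y$ and the reference vertex of priority $p+1$. Its highest recurring priority is $p+1$ under one assignment and $p'$ under the other, and these have different parity.

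Player 1 has the same input in all these games, so its output is determined by the bits exchanged. By (5), there must be $d^{\,b-d}$ different transcripts. One of them has length $\Omega((b-d)\log d)=\Omega(n\log d)$.

(2) The template $\Pi_0$ is trivial, and $\mathcal L(\Phi_0')=\mathcal L(\Phi_0)$. Sufficiency and permissiveness therefore give $\mathcal L(\Psi_0)=\mathcal L(\Phi_0)$. A play taking every edge infinitely often is winning, so $\Psi_0$ has no unsafe or co-live edges.

For odd $\ell<d$, let $G^\ell$ be the subgraph induced by the vertices of priority at most $\ell$. Let $\rho_\ell$ be a play in $G^\ell$ taking each of its edges infinitely often. This play is losing, so it violates some group $H^\ell$ with some condition $R^\ell$. That is, both $R^\ell$ and $\mathit{src}(H^\ell)$ meet $G^\ell$, while $H^\ell$ contains no edge of $G^\ell$.

Let $x\in X$, and let $y\in Y$ have even priority above $\ell$. Inserting the detour $x\,y\,x$ into $\rho_\ell$ infinitely often gives a winning play that still visits $R^\ell$ and $\mathit{src}(H^\ell)$ infinitely often. So $H^\ell$ contains $(x,y)$ or $(y,x)$. Hence
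$$|H^\ell|\ge\frac{ab}{d}\cdot\frac{d+1-\ell}{2}.$$

Taking $y$ of priority $\ell+1$ shows that $H^\ell$ contains an edge of $G^{\ell'}$ for every odd $\ell'>\ell$. The groups $H^\ell$ are therefore distinct, and their total size is at least
$$\frac{ab}{d}\sum_{t=1}^{d/2}t\ \ge\ \frac{abd}{8}\ =\ \frac{dm}{16}.\qquad∎$$

Thus a compressed representation, such as the label form, is necessary for near-linear time when $d$ is large. We do not know whether the logarithmic factors in Theorem 16 can be reduced.
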